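# Hill-type estimator and extreme quantile estimator for nearly unbiased approximations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pere et al. showed that the Hill estimator and the extreme quantile estimator keep their limit laws when heavy-tailed data are replaced by approximations with error $o(k^{-1/2})$ relative to the threshold, where $k$ is the number of upper order statistics. We show that, after modifying the estimators, only the systematic part of the error has to be this small. Suppose that each i.i.d. observation is approximated $r\ge1$ times, with a common systematic error of that order and with bounded, conditionally independent, centred noise. The law of the noise is unknown and may depend on the observation arbitrarily. Under the usual second-order conditions and for a suitable bandwidth, smoothed jackknife estimators are asymptotically equivalent to the exact-data estimators whenever the relative noise is $o(k^{-1/(2r+2)})$. This is $o(k^{-1/4})$ for a single approximation and $o(1)$ for $\lceil\log k\rceil$ approximations. For fixed $r$, no estimator can match the exact-data Hill estimator under a weaker bound on the noise. For $r=o(\log k)$, noise of larger order rules out locally uniform $\sqrt k$-consistency. We apply the results to $L^p$-norms, $p<\infty$, of paths observed on randomly shifted grids.

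**Keywords:** Regular variation, Hill estimator, Extreme quantile estimation, Approximation error, Jackknife, Functional data analysis

**AMS subject classification:** 62G32, 60G70

## 1. Introduction

The quantity whose extremes are of interest is often computed numerically rather than observed. Let $X_1,\dots,X_n$ be i.i.d. and heavy-tailed with tail quantile function $U$, let $\hat X_i$ approximate $X_i$, and put
$$C_n=\frac{\max_i|\hat X_i-X_i|}{U(n/k)}.$$
Pere, Avelin, Garino, Ilmonen and Viitasaari [14, Theorem 1] proved that the Hill estimator based on the $\hat X_i$ is consistent if $C_n=o_{\mathbb P}(1)$. Under second-order conditions, they obtained the classical normal limits for it and for the extreme quantile estimator if $\sqrt k\,C_n=o_{\mathbb P}(1)$.

These conditions see only the size of the errors. Monte Carlo integration, randomised quadrature and stochastic rounding produce errors that are also centred, and such computations can be repeated. We therefore allow $r\ge 1$ approximations of each observation. We split their errors into a common systematic part of relative size $B_n$ and conditionally independent centred noise of relative size at most $D_n$. For modified estimators with a slowly vanishing bandwidth, Theorem 1 replaces $\sqrt k\,C_n=o_{\mathbb P}(1)$ by
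$$\sqrt k\,B_n=o_{\mathbb P}(1)\qquad\text{and}\qquad k^{1/(2r+2)}D_n=o_{\mathbb P}(1).$$
The number $r$ may depend on $n$ arbitrarily, and the theorem of [14] is the special case without noise or smoothing. Theorem 2 shows that the condition on $D_n$ is exact for each fixed $r$. It also shows that $o(\log k)$ replicates are too few to handle all noise with $D_n\to0$, whereas $\lceil\log k\rceil$ are enough by Theorem 1.

As an example we take $L^p$-norms of stochastic processes, with $p<\infty$. If each path is observed on $\lceil\log k\rceil$ randomly shifted grids, then the discretisation condition that gives consistency in [14] suffices, under the second-order conditions, for asymptotic normality.

Uniform error conditions at the rate $k^{-1/2}$ also appear in [4] for regression residuals and in [15] for the moment estimator. Additive errors independent of the data are studied in [10]. Morozov [13] gives sharp conditions for uncorrected noisy order statistics when only the marginal law of the noise is specified. Closest to our use of cancellation are Jochmans and Weidner [9], who treat distribution functions and central quantiles. Their estimators tolerate noise of size $o(n^{-1/4})$ before bias correction and $o(n^{-1/8})$ after it, in a location-scale model with smoothness assumptions and no skewness. We assume no smoothness of the data distribution or of the noise law.

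Several of our tools are borrowed. The generalised jackknife goes back to [16]; see [8, 11] for smooth functionals and [5] for the jackknife in nested simulation. Our weights come from the classical polarisation identity. Kernel versions of the Hill estimator originate in [1], and our kernel is a standard construction [7, Section 1.3]. The lower bound uses moment matching for binomial mixtures, which underlies the results of [17, 19] on estimating a distribution of means in Wasserstein distance.

Section 2 contains the estimators and the two theorems. Section 3 treats norms of stochastic processes. The proofs are in the appendices.

## 2. General framework

Let $X_1,\dots,X_n$ be i.i.d. copies of $X$, with distribution function $F$, order statistics $X_{1,n}\le\dots\le X_{n,n}$ and $U(t)=F^{\leftarrow}(1-1/t)$. Throughout, $k=k_n\to\infty$ and $k/n\to0$.

**Definition 1** (Regular variation)**.** *For $\gamma>0$ we write $X\in RV_\gamma$ if $U(tx)/U(t)\to x^\gamma$ as $t\to\infty$, for all $x>0$. For $\rho\le0$ we write $X\in2RV_{\gamma,\rho}$ if, for some function $A(t)\to0$ of constant sign,*
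$$\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}=x^\gamma\,\frac{x^\rho-1}{\rho},\qquad x>0,$$
*where the last fraction means $\log x$ if $\rho=0$.*

Put $\alpha=1/\gamma$, $u=U(n/k)$ and $N(y)=\#\{i:X_i>y\}$. For $q\in(0,1)$ let $x_q=U(1/q)$ and $d_n=k/(nq)$. The exact-data estimators of Hill [6] and Weissman [18] are
$$\tilde\gamma_n=\frac1k\sum_{i=0}^{k-1}\log\frac{X_{n-i,n}}{X_{n-k,n}},\qquad \tilde x_q=X_{n-k,n}\,d_n^{\tilde\gamma_n}.$$
If $X\in2RV_{\gamma,\rho}$ and $\sqrt kA(n/k)\to\lambda\in\mathbb R$, then by [2, Theorem 3.2.5]
$$\sqrt k(\tilde\gamma_n-\gamma)\xrightarrow{d}\Gamma\sim N\Big(\frac{\lambda}{1-\rho},\gamma^2\Big).\tag{1}$$
If in addition $q=q_n$ and
$$\rho<0,\qquad nq=o(k),\qquad\log(nq)=o(\sqrt k),\tag{2}$$
then $(\sqrt k/\log d_n)(\tilde x_q/x_q-1)\xrightarrow{d}\Gamma$ by [2, Theorem 4.3.8].

We observe only approximations of the following kind. They may depend on $n$, as may $r$.

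**Definition 2** (Replicated approximation)**.** *An array $\hat X_{ij}=\mu_i+\xi_{ij}$, $1\le i\le n$, $1\le j\le r$, is a replicated approximation with noise level $D_n\ge0$ if there is a $\sigma$-field $\mathcal F_n$ such that*

1. *$D_n$ and all $X_i$ and $\mu_i$ are $\mathcal F_n$-measurable;*
2. *given $\mathcal F_n$, the $\xi_{ij}$ are independent and have mean zero;*
3. *$|\xi_{ij}|\le D_n(|\mu_i|\vee u)$ for all $i,j$.*

*Its systematic error is*
$$B_n=\max_i\frac{|\mu_i-X_i|}{|X_i|\vee u}.$$

For nonempty $S\subseteq[r]=\{1,\dots,r\}$ let
$$\bar X_{i,S}=\frac1{|S|}\sum_{j\in S}\hat X_{ij},\qquad w_S=(-1)^{r-|S|}\,\frac{|S|^r}{r!}.$$
Let $W_0,\dots,W_{r+1}$ be independent and uniform on $[0,1]$, and set
$$W=\frac{W_0}2+\sum_{j=1}^{r+1}\frac{W_j}{4\sqrt{j(r+1)}}\in[0,1].$$
For a bandwidth $h\ge0$ define the deterministic functions
$$\varphi_y(x)=\mathbb P\big(y(1+hW)<x\big),\qquad M_h(a)=\mathbb E(1+hW)^{-a}.$$
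Our substitute for the exceedance count is
$$\hat N(y)=\sum_{i=1}^n\ \sum_{\emptyset\ne S\subseteq[r]}w_S\,\varphi_y(\bar X_{i,S}),\qquad y>0.$$
With $\hat u=\sup\{y>0:\hat N(y)>k\}$, the estimators are
$$\hat\gamma_n=\frac1k\int_{\hat u}^\infty\hat N(y)\,\frac{\mathrm dy}y,\qquad \hat x_q=\hat u\,\Big(\frac{d_n}{\hat M}\Big)^{\hat\gamma_n},\qquad\text{where }\hat M=M_h(1/\hat\gamma_n).\tag{3}$$
They may be given any value if the set defining $\hat u$ is empty or the integral is not positive. Under the assumptions below, this has vanishing probability.

**Theorem 1.** *Let $X\in RV_\gamma$, let $r=r_n\ge1$ be arbitrary, and let $(\hat X_{ij})$ be a replicated approximation. Let $h=h_n\to0$ be deterministic and put $\varepsilon_n=D_n/h$, with $0/0=0$.*

1. *If $B_n=o_{\mathbb P}(1)$ and $\varepsilon_n=o_{\mathbb P}(1)$, then $\hat\gamma_n\xrightarrow{\mathbb P}\gamma$.*

2. *Suppose that $X\in2RV_{\gamma,\rho}$ and $\sqrt kA(n/k)\to\lambda\in\mathbb R$, or that $U(t)=t^\gamma$, in which case we set $\lambda=0$. If*
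$$\sqrt k\,B_n=o_{\mathbb P}(1)\qquad\text{and}\qquad k^{1/(2r+2)}\varepsilon_n=o_{\mathbb P}(1),\tag{4}$$
*then*
$$\sqrt k(\hat\gamma_n-\tilde\gamma_n)\xrightarrow{\mathbb P}0\qquad\text{and}\qquad\sqrt k(\hat\gamma_n-\gamma)\xrightarrow d\Gamma.\tag{5}$$
*Moreover, for every $\beta\in(0,\alpha/2)$,*
$$\sup_{y\ge u/2}\Big(\frac yu\Big)^\beta\,\Big|\frac{\hat N(y)}{\hat M}-N(y)\Big|=o_{\mathbb P}(\sqrt k).\tag{6}$$

3. *Under the assumptions of Part 2,*
$$\sup_{0<q<1}\frac{\sqrt k\,|\log(\hat x_q/\tilde x_q)|}{1+|\log d_n|}\xrightarrow{\mathbb P}0.\tag{7}$$
*If furthermore $X\in2RV_{\gamma,\rho}$ and* (2) *holds, then*
$$\frac{\sqrt k}{\log d_n}\Big(\frac{\hat x_q}{x_q}-1\Big)\xrightarrow d\Gamma.\tag{8}$$

**Remark 1.** Given arbitrary approximations $\hat X_i$, take $r=1$, $\mu_i=\hat X_i$ and $D_n=h=0$. Then $\hat u=\hat X_{n-k,n}$, the estimators (3) are the ordinary ones computed from the $\hat X_i$, and $B_n\le C_n$. Hence Theorem 1 contains [14, Theorem 1]. The rate required of the systematic error is unchanged, and the gain concerns the noise.

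**Remark 2.** If $k^{1/(2r+2)}D_n=o_{\mathbb P}(1)$, the second condition in (4) holds for every $h$ that tends to zero slowly enough. Choosing $h$ thus requires only an upper bound on the order of $D_n$. For $r\ge\log k$ we have $k^{1/(2r+2)}\le\sqrt e$, so the noise conditions of Parts 1 and 2 coincide. By (6), the whole tail empirical process of the exact data is then recovered, although the noise may vanish arbitrarily slowly.

**Remark 3.** Unbounded noise can be handled by truncation. Suppose that $\xi_{i1},\dots,\xi_{ir}$ have the same conditional law, and put $\zeta_i=|\xi_{i1}|/(|\mu_i|\vee u)$. In place of item 3 of Definition 2, assume that for some deterministic $\delta_n\to0$,
$$\max_i\mathbb E\big[\zeta_i\mathbb 1\{\zeta_i>\delta_n\}\mid\mathcal F_n\big]=o_{\mathbb P}\big(\delta_n/(nr)\big).$$
Replace $\xi_{ij}$ by zero whenever $|\xi_{ij}|>\delta_n(|\mu_i|\vee u)$. By Markov's inequality, this alters the array with probability tending to zero. The new array satisfies Definition 2 with noise level $O_{\mathbb P}(\delta_n)$ and systematic error at most $B_n+(1+B_n)o_{\mathbb P}(1/n)$. So Theorem 1 holds with $\delta_n$ in place of $D_n$.

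We turn to optimality. An *unbiased mechanism of size $\delta$* is a Markov kernel that acts on each $X_i>0$ independently. Given $X_i$, it picks a distribution $P_i$ on $[(1-\delta)X_i,(1+\delta)X_i]$ with mean $X_i$, and draws $\hat X_{i1},\dots,\hat X_{ir}$ independently from $P_i$. Definition 2 then holds with $\mathcal F_n=\sigma(X_i,P_i:i\le n)$, $B_n=0$ and $D_n=\delta$.

Let $F_0(x)=1-x^{-\alpha}$, $x\ge1$, so that $u=(n/k)^\gamma$. For $\theta>0$ let $F_{n,\theta}$ agree with $F_0$ up to $u$ and satisfy
$$1-F_{n,\theta}(x)=\frac kn\Big(\frac xu\Big)^{-1/\gamma_n}\quad\text{for }x>u,\qquad\gamma_n=\gamma+\frac\theta{\sqrt k}.$$
With exact data from $F_{n,\theta}$ we have $\sqrt k(\tilde\gamma_n-\gamma_n)\xrightarrow dN(0,\gamma^2)$ for every $\theta$; see (18).

**Theorem 2.** *Let $\gamma>0$ and let $\delta_n>0$ be deterministic.*

1. *Suppose that $r=o(\log k)$ and $k^{1/(2r+2)}\delta_n\to\infty$. For all $\theta,\eta>0$ there are unbiased mechanisms $Q_n,Q_n'$ of size $\delta_n$ such that, for large $n$, the laws of $(\hat X_{ij})$ under $(F_0,Q_n)$ and $(F_{n,\theta},Q_n')$ are within total variation distance $\eta$. Consequently, in one of these two models, any given estimator misses the extreme value index by at least $\theta/(2\sqrt k)$ with probability at least $(1-\eta)/2$.*

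2. *Suppose that $r$ is fixed and $k^{1/(2r+2)}\delta_n\not\to0$. There are unbiased mechanisms $Q_n,Q_n'$ of size $\delta_n$ such that no statistic $\check\gamma_n$ of $(\hat X_{ij})$ satisfies $\sqrt k(\check\gamma_n-\tilde\gamma_n)\xrightarrow{\mathbb P}0$ under both $(F_0,Q_n)$ and $(F_0,Q_n')$.*

*If $r$ is fixed, the mechanisms in both parts can be chosen so that also $|\hat X_{ij}-X_i|\le\delta_nu$ for all $i,j$.*

Thus, for fixed $r$, the exact-data Hill estimator can be reproduced up to $o_{\mathbb P}(k^{-1/2})$ under all unbiased mechanisms of size $\delta_n$, and for all distributions in Part 2 of Theorem 1, if and only if $\delta_n=o(k^{-1/(2r+2)})$. We make no optimality claim for the noise condition when $r$ is of order $\log k$ or larger.

## 3. Regularly varying $L^p$-norms

Let $1\le p<\infty$. Let $(Y_i,V_i)$ be i.i.d., where $Y_i$ is a process on $[0,1]$ and
$$|Y_i(t)-Y_i(s)|\le V_i\,\phi(|t-s|)$$
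for a nondecreasing $\phi$ with $\phi(0+)=0$. Put $X_i=\|Y_i\|_p$ and $u=U_X(n/k)$. In [14] all paths are observed on one fixed grid of $m$ points. We instead use $r$ randomly shifted grids for each path. Let the offsets $T_{ij}$ be i.i.d. uniform on $[0,1]$ and independent of the $(Y_i,V_i)$, and set
$$\hat X^{[p]}_{ij}=\frac1m\sum_{l=0}^{m-1}\Big|Y_i\Big(\frac{l+T_{ij}}m\Big)\Big|^p,\qquad E_n=\phi\Big(\frac1m\Big)\max_i\frac{V_i}{X_i\vee u}.$$
Let $\hat\gamma_n^{[p]}$ and $\hat x_q^{[p]}$ be the estimators (3) computed from this array.

**Corollary 1.** *Suppose that $X\in2RV_{\gamma,\rho}$, $\sqrt kA(n/k)\to\lambda\in\mathbb R$, $0<h\to0$ and*
$$k^{1/(2r+2)}E_n/h=o_{\mathbb P}(1).$$
*Then $\hat\gamma_n=\hat\gamma^{[p]}_n/p$ and $\hat x_q=(\hat x_q^{[p]})^{1/p}$ satisfy* (5) *and* (7)*. Under* (2) *they also satisfy* (8).

**Remark 4.** If $V\in RV_{\gamma'}$, then $\max_iV_i=O_{\mathbb P}(U_V(n))$, and so
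$$E_n=O_{\mathbb P}(E_n^*),\qquad E_n^*=\phi\Big(\frac1m\Big)\frac{U_V(n)}{U_X(n/k)}.$$
In [14, Corollary 1], the condition for consistency is $E_n^*\to0$, and that for the normal limits is $\sqrt kE_n^*\to0$. With a suitable bandwidth, one shifted grid per path gives the normal limits when $k^{1/4}E_n^*\to0$, at no extra cost in evaluations. With $\lceil\log k\rceil$ grids, $E_n^*\to0$ is enough.

For a concrete case, let $Y=\mathcal RZ$ with $\mathcal R>0$ and $Z$ a Brownian motion, and suppose that $X$ and $k$ satisfy the second-order assumptions of Corollary 1. Take $\phi(\delta)=\delta^{2/5}$ and $V_i=\mathcal R_iH_i$, where $H_i$ is the $2/5$-Hölder seminorm of $Z_i$. Fernique's theorem gives $\max_iH_i=O_{\mathbb P}(\sqrt{\log n})$. The small ball bound $\mathbb P(\|Z\|_p\le x)\le e^{-c/x^2}$ for small $x$ (see [12]) gives $\max_i\|Z_i\|_p^{-1}=O_{\mathbb P}(\sqrt{\log n})$. Hence $E_n=O_{\mathbb P}(m^{-2/5}\log n)$, and Corollary 1 applies with
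$$m=\lceil(\log n)^3\rceil,\qquad r=\lceil\log k\rceil,\qquad h=(\log n)^{-1/10}.$$
So $O((\log n)^4)$ evaluations per path suffice. In contrast, since $V\ge X$, the condition $\sqrt kE_n^*\to0$ forces $m/k\to\infty$ for every Hölder exponent below $1/2$.

# Appendices

## A. Proofs of Section 2

Fix $\beta\in(0,\alpha/2)$. We write
$$\|g\|_*=\sup_{x\ge1/2}x^\beta|g(x)|,\qquad e_n(x)=\sqrt k\,\Big(\frac{N(ux)}k-x^{-\alpha}\Big).$$
Constants $c_\beta$ depend only on $\beta$. The first lemma collects known facts about the exact data.

**Lemma 1.** *(a) If $X\in RV_\gamma$, then*
$$\sum_{i:X_i\ge u/8}(X_i/u)^{2\beta}=O_{\mathbb P}(k)\qquad\text{and}\qquad\sup_{x\ge1/4}x^\beta|e_n(x)|=o_{\mathbb P}(\sqrt k).$$
*(b) If $X$ and $k$ are as in Part 2 of Theorem 1, then $\sup_{x\ge1/4}x^\beta|e_n(x)|=O_{\mathbb P}(1)$. Moreover, for all random $\tau_n\in[0,1/2]$ with $\tau_n=o_{\mathbb P}(1)$,*
$$\sup_{|v-1|\le\tau_n}\|e_n(v\,\cdot)-e_n\|_*=o_{\mathbb P}(1).$$

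*Proof.* (a) We have $1-F(u)\sim k/n$ and $2\beta<\alpha$. By Karamata's theorem, the sum has expectation $O(k)$. For each $x$, the variable $N(ux)$ is binomial with mean asymptotic to $kx^{-\alpha}$, so $N(ux)/k\to x^{-\alpha}$ in probability. By monotonicity this is uniform on $[1/4,T]$ for every $T$. For $x\ge T\ge1$, the quantity $x^\beta N(ux)$ is at most $T^{-\beta}$ times the sum in the first claim. Letting $T\to\infty$ proves the second claim.

(b) By [2, Theorem 5.1.4], on a suitable probability space there are Brownian motions $\mathbb W_n$ with
$$\sup_{x\ge1/4}x^\beta\Big|e_n(x)-\mathbb W_n(x^{-\alpha})-\lambda x^{-\alpha}\,\frac{x^{\rho\alpha}-1}{\gamma\rho}\Big|\xrightarrow{\mathbb P}0.$$
For $U(t)=t^\gamma$ this holds without the last term, by the weighted approximation of the uniform tail empirical process [3]. The law of the approximating process does not depend on $n$. After multiplication by $x^\beta$, its paths are continuous and vanish at infinity, because $\beta<\alpha/2$. They are therefore bounded and uniformly continuous in $\log x$. Both claims follow. $\square$

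**Lemma 2.** *Let $\xi_1,\dots,\xi_r$ be real numbers with averages $\bar\xi_S$. For $0\le s\le r$,*
$$\sum_Sw_S\,\bar\xi_S^{\,s}=\binom rs^{-1}\sum_{I\subseteq[r],\,|I|=s}\ \prod_{j\in I}\xi_j.\tag{9}$$
*In particular $\sum_Sw_S=1$. Also, $\sum_S|w_S|\le(2e)^r$.*

*Proof.* We have $|S|^r\bar\xi_S^{\,s}=\sum_{\pi:[r]\to S}\prod_{l\le s}\xi_{\pi(l)}$. For a given map $\pi:[r]\to[r]$, the sum of $(-1)^{r-|S|}$ over all $S$ containing its image is one if $\pi$ is a permutation and zero otherwise. So the left side of (9) is the average of $\prod_{l\le s}\xi_{\pi(l)}$ over all permutations, which is the right side. Finally, $\sum_S|w_S|\le2^rr^r/r!\le(2e)^r$. $\square$

**Lemma 3.** *The distribution function $K$ of $W$ belongs to $C^{r+1}(\mathbb R)$. For $1\le s\le r$,*
$$\|K^{(s)}\|_\infty\vee\|K^{(s+1)}\|_\infty\le\kappa_s:=40^s\,s!\,\binom rs^{1/2}.$$

*Proof.* If $g$ is bounded and continuous, its convolution with the uniform density on $[0,a]$ has the continuous derivative $(g(x)-g(x-a))/a$, which is bounded by $2\|g\|_\infty/a$. For $0\le s\le r$, remove from $W$ the terms with $1\le j\le s$. What remains contains $W_0/2$ and at least one more term, so it has a continuous density bounded by $2$. Restoring the $s$ terms gives $K\in C^{s+1}$ and
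$$\|K^{(s+1)}\|_\infty\le2\cdot8^s(r+1)^{s/2}\sqrt{s!}.$$
The right side increases with $s$, so it also bounds $\|K^{(s)}\|_\infty$ for $s\ge1$. Next,
$$s!\binom rs=r(r-1)\cdots(r-s+1)\ge(r!)^{s/r}\ge\Big(\frac{r+1}{2e}\Big)^s.$$
The square of the bound is therefore at most $4(128e)^s(s!)^2\binom rs\le\kappa_s^2$. $\square$

The next lemma removes the noise. Its constants do not depend on $r$. Put
$$N_\mu(y)=\sum_{i=1}^n\varphi_y(\mu_i),\qquad\Sigma_n=\sum_{i:\mu_i\ge u/4}(\mu_i/u)^{2\beta}.$$

**Lemma 4.** *Let $h\le1/2$. On the event $\{\varepsilon_n\le10^{-3}\}$,*
$$\mathbb E\big[\|\hat N(u\,\cdot)-N_\mu(u\,\cdot)\|_*\mid\mathcal F_n\big]\le c_\beta\big\{(440\,\varepsilon_n)^{r+1}\Sigma_n+\varepsilon_n\Sigma_n^{1/2}\big\}.$$

*Proof.* If $h=0$, then $D_n=0$ on this event and $\hat N=N_\mu$. So let $h>0$, in which case $\varphi_y(x)=K((x/y-1)/h)$. Let $y\ge u/2$, and note that $D_n\le1/8$.

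If $\mu_i>2y$, then all $\hat X_{ij}$ exceed $7y/4$. If $\mu_i<y/2$, then all $\hat X_{ij}$ are at most $3y/4$, because $x\mapsto x+D_n(|x|\vee u)$ is increasing. In both cases $\varphi_y$ is constant on an open interval containing $\mu_i$ and all $\bar X_{i,S}$. Such an index contributes nothing to $\hat N(y)-N_\mu(y)$, and all derivatives of $\varphi_y$ vanish at $\mu_i$.

If $y/2\le\mu_i\le2y$, then $|\xi_{ij}|\le2D_ny$. Expand $\varphi_y(\bar X_{i,S})$ around $\mu_i$ to order $r$, multiply by $w_S$ and sum over $S$. By Lemmas 2 and 3, the remainders for this index add up to at most
$$(2e)^r\,\frac{\kappa_r}{(r+1)!}\,(2\varepsilon_n)^{r+1}\le(440\,\varepsilon_n)^{r+1}.$$
Let $\Pi_{i,s}$ be the right side of (9) for $\xi_{i1},\dots,\xi_{ir}$, and set
$$\Xi(y)=\sum_{i=1}^n\sum_{s=1}^r\frac{\varphi_y^{(s)}(\mu_i)}{s!}\,\Pi_{i,s}.$$
Since $\#\{i:\mu_i\ge y/2\}\le(2u/y)^{2\beta}\Sigma_n$, we obtain
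$$\|(\hat N-N_\mu-\Xi)(u\,\cdot)\|_*\le c_\beta(440\,\varepsilon_n)^{r+1}\Sigma_n.\tag{10}$$

It remains to bound $\Xi$. Write $y=ue^t$ with $t\ge t_0=-\log2$, and let $z(t)=\Xi(ue^t)$. This function is continuously differentiable and vanishes for large $t$. Let $J_i$ be the set of $t\ge t_0$ for which $y\le\mu_i\le(1+h)y$. It has length at most $h$, it is empty unless $\mu_i\ge u/2$, and on it $e^t\le\mu_i/u$. The function
$$t\mapsto\varphi_y^{(s)}(\mu_i)=(hy)^{-s}K^{(s)}\big((\mu_i/y-1)/h\big)$$
and its derivative vanish off $J_i$. On $J_i$, Lemma 3 gives
$$|\varphi_y^{(s)}(\mu_i)|\le\frac{\kappa_s}{(hy)^s},\qquad|\partial_t\varphi_y^{(s)}(\mu_i)|\le\Big(s+\frac{1+h}h\Big)\frac{\kappa_s}{(hy)^s}\le\frac{2s}h\,\frac{\kappa_s}{(hy)^s}.$$

Given $\mathcal F_n$, the products $\prod_{j\in I}\xi_{ij}$ are orthogonal for distinct pairs $(i,I)$ with $I\neq\emptyset$. Hence the $\Pi_{i,s}$ are orthogonal, and $\mathbb E[\Pi_{i,s}^2\mid\mathcal F_n]\le\binom rs^{-1}(2D_ny)^{2s}$ whenever $t\in J_i$. The binomial coefficient cancels the one in $\kappa_s^2$, so
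$$\mathbb E\big[z(t)^2+h^2z'(t)^2\mid\mathcal F_n\big]\le5\sum_{s\ge1}s^2(80\,\varepsilon_n)^{2s}\sum_i\mathbb 1_{J_i}(t)\le c\,\varepsilon_n^2\sum_i\mathbb 1_{J_i}(t)$$
with an absolute constant $c$. For $g(t)=e^{\beta t}z(t)$ we have
$$\sup_{t\ge t_0}g(t)^2\le\int_{t_0}^\infty2|gg'|\le\int_{t_0}^\infty\Big(\frac{g^2}h+hg'^2\Big)\le\frac{c_\beta}h\int_{t_0}^\infty e^{2\beta t}\big(z^2+h^2z'^2\big)\,\mathrm dt.$$
Taking conditional expectations gives $\mathbb E[\|\Xi(u\,\cdot)\|_*^2\mid\mathcal F_n]\le c_\beta\,\varepsilon_n^2\,\Sigma_n$. Together with (10), this proves the lemma. $\square$

*Proof of Theorem 1.* In all three parts we may work on the event $\{B_n\le1/8,\ \varepsilon_n\le10^{-3}\}\in\mathcal F_n$, whose probability tends to one. There the maps $x\mapsto x\pm B_n(|x|\vee u)$ are strictly increasing, and $\mu_i$ lies between their values at $X_i$. This has two consequences.

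First, $\mu_i\ge u/4$ implies $X_i\ge u/8$ and $\mu_i\le2X_i$. So $\Sigma_n=O_{\mathbb P}(k)$ by Lemma 1(a). Under (4),
$$\sqrt k\,(440\,\varepsilon_n)^{r+1}=\big(440\,k^{1/(2r+2)}\varepsilon_n\big)^{r+1}=o_{\mathbb P}(1).$$
Lemma 4 and the conditional Markov inequality now give
$$\|\hat N(u\,\cdot)-N_\mu(u\,\cdot)\|_*=\begin{cases}o_{\mathbb P}(k)&\text{in Part 1},\\ o_{\mathbb P}(\sqrt k)&\text{in Parts 2 and 3.}\end{cases}\tag{11}$$

Second, for $y\ge u/2$,
$$N\big((1+4B_n)y\big)\le\#\{i:\mu_i>y\}\le N\big((1-4B_n)y\big).$$
Take $y=ux(1+hw)$ with $x\ge1/2$, and integrate with respect to $\mathrm dK(w)$. With $M=M_h(\alpha)$ and $v_\pm(w)=(1+hw)(1\pm4B_n)$, this shows that $N_\mu(ux)/k$ lies between the two numbers
$$M(1\pm4B_n)^{-\alpha}x^{-\alpha}+\frac1{\sqrt k}\int_0^1e_n\big(v_\pm(w)x\big)\,\mathrm dK(w).\tag{12}$$
Here $M\to1$, $v_\pm\ge1/2$ and $\sup_w|v_\pm(w)-1|=o_{\mathbb P}(1)$.

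*Part 1.* By (11), (12) and Lemma 1(a),
$$\sup_{x\ge1/2}x^\beta\big|\hat N(ux)/k-x^{-\alpha}\big|=o_{\mathbb P}(1).$$
Hence $\hat t=\hat u/u\xrightarrow{\mathbb P}1$. Since $x^{-\beta-1}$ is integrable on $[1/2,\infty)$,
$$\hat\gamma_n=\int_{\hat t}^\infty\frac{\hat N(ux)}k\,\frac{\mathrm dx}x\xrightarrow{\mathbb P}\int_1^\infty x^{-\alpha-1}\,\mathrm dx=\gamma.$$

*Part 2.* By (4), (11), (12) and Lemma 1(b),
$$\frac{\hat N(ux)}k=Mx^{-\alpha}+\frac{e_n(x)+\Delta_n(x)}{\sqrt k},\qquad\|\Delta_n\|_*=o_{\mathbb P}(1).\tag{13}$$
As $\hat t\xrightarrow{\mathbb P}1$, Lemma 1(b) shows that $e_n(x)+\Delta_n(x)=e_n(1)+o_{\mathbb P}(1)$ uniformly on $|x-1|\le|\hat t-1|+1/k$. By the definition of $\hat u$, arbitrarily close to $\hat t$ there are points $x$ with $\hat N(ux)>k$ and points with $\hat N(ux)\le k$. Inserting both kinds in (13) gives
$$M\hat t^{-\alpha}=1-\frac{e_n(1)}{\sqrt k}+o_{\mathbb P}(k^{-1/2}).\tag{14}$$
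Integrating (13) over $[\hat t,\infty)$ against $\mathrm dx/x$ and using (14), we find
$$\sqrt k(\hat\gamma_n-\gamma)=\int_1^\infty e_n(x)\,\frac{\mathrm dx}x-\gamma e_n(1)+o_{\mathbb P}(1).\tag{15}$$

The argument applies in particular to the exact data, with $r=1$, $h=0$ and $\hat X_{i1}=X_i$. In that case $M$, $\hat u$ and $\hat\gamma_n$ become $1$, $X_{n-k,n}$ and $\tilde\gamma_n$. Comparing the two versions of (15) and of (14) yields
$$\hat\gamma_n-\tilde\gamma_n=o_{\mathbb P}(k^{-1/2}),\qquad\log\frac{\hat u}{X_{n-k,n}}-\gamma\log M=o_{\mathbb P}(k^{-1/2}).\tag{16}$$
Now (5) follows from (1). For $U(t)=t^\gamma$, (1) holds because $\tilde\gamma_n/\gamma$ is distributed as an average of $k$ independent standard exponential variables.

The function $a\mapsto\log M_h(a)$ vanishes at zero and has Lipschitz constant at most $h$. Therefore
$$\hat M-M=o_{\mathbb P}(k^{-1/2}),\qquad\hat\gamma_n\log\hat M-\gamma\log M=o_{\mathbb P}(k^{-1/2}).\tag{17}$$
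By (13),
$$\hat N(ux)-\hat MN(ux)=\sqrt k\,\big\{(1-M)e_n(x)+\Delta_n(x)\big\}+(M-\hat M)N(ux).$$
Since $\|N(u\,\cdot)\|_*=O_{\mathbb P}(k)$ and $\hat M\xrightarrow{\mathbb P}1$, this proves (6).

*Part 3.* We have
$$\log\frac{\hat x_q}{\tilde x_q}=\log\frac{\hat u}{X_{n-k,n}}-\hat\gamma_n\log\hat M+(\hat\gamma_n-\tilde\gamma_n)\log d_n,$$
so (7) follows from (16) and (17). Under (2), $\log d_n\to\infty$ and $\log d_n=o(\sqrt k)$. Hence $\hat x_q/\tilde x_q=1+o_{\mathbb P}(\log d_n/\sqrt k)$, and (8) follows from the limit law of $\tilde x_q$. $\square$

The proof of Theorem 2 rests on the following construction.

**Lemma 5.** *For every $\eta>0$ and every integer $L\ge\alpha$ there are constants $c_0,b\ge1$, depending only on $\gamma,\eta,L$, with the following property. Let $\theta>0$, $r=r_n$ and $0<\tau=\tau_n\to0$ satisfy*
$$\big(k^{1/(2r+2)}\tau/44\big)^{r+1}\ge c_0\theta.$$
*Then there are unbiased mechanisms $Q_n,Q'_n$ of size $\tau$ such that the total variation distance between the laws of $(\hat X_{ij})$ under $(F_0,Q_n)$ and $(F_{n,\theta},Q_n')$ has upper limit at most $\eta\theta$. If $r<L$, then also $|\hat X_{ij}-X_i|\le b\tau u$.*

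*Proof.* We measure all values in units of $u$ and take $n$ large, so that in particular $\tau\le1$. Let $f(x)=\alpha x^{-\alpha-1}$ for $x>0$. Let $f_\theta=f$ on $(0,1]$ and $f_\theta(x)=\gamma_n^{-1}x^{-1/\gamma_n-1}$ for $x>1$. Then $F_0$ and $F_{n,\theta}$ have densities $(k/n)f$ and $(k/n)f_\theta$ on $[1/u,\infty)$. Let $\|\cdot\|$ be the norm of $\mathcal H=L^2((0,\infty),f(x)\,\mathrm dx)$. By the mean value theorem and dominated convergence,
$$\sqrt k\,(f_\theta/f-1)\to\theta\sigma\quad\text{in }\mathcal H,\qquad\sigma(x)=\gamma^{-2}(\log x-\gamma)\mathbb 1\{x>1\}.$$

*Step 1: approximating $\sigma$.* Consider the functions $G\in C_c(0,\infty)$ with $\int x^sG(x)\,\mathrm dx=0$ for $s=0,\dots,L-1$. We claim that the ratios $G/f$ are dense in $\mathcal H$. If $\psi\in\mathcal H$ is orthogonal to all of them, the functional $G\mapsto\int\psi G$ on $C_c(0,\infty)$ is a linear combination of the $L$ moment functionals. So $\psi$ is almost everywhere a polynomial. A nonzero polynomial in $\mathcal H$ would need lowest degree above $\alpha/2$ and highest degree below $\alpha/2$. Hence $\psi=0$.

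Fix such a $G$ with $\|G/f-\sigma\|\le\eta$ and with support in $[a,b]$, where $0<a<1<b$. Define
$$I(z)=\int_0^z(z-x)^rG(x)\,\mathrm dx,\qquad H(z)=z^{-r-1}I(z).$$
Then $I^{(r+1)}=r!\,G$, and $I=0$ on $(0,a]$. For all $z\ge a$,
$$|I(z)|\le2^rz^r(b/z)^L\int|G|.$$
For $z\le b$ this is immediate. For $z>b$, expand $(1-x/z)^r$ and use the vanishing moments. The same expansion shows that $I=0$ on $(b,\infty)$ if $r<L$. Since $L\ge\alpha$, we get $|H|\le2^rc_1f$ with $c_1$ independent of $r$. Set $c_0=1\vee2^\alpha c_1$.

*Step 2: a perturbation that the replicates cannot see.* For $0\le j\le r+1$ put
$$y_j=1+\frac{\tau j}{r+1},\qquad\pi_j=(-1)^j\binom{r+1}j2^{-r-1}.$$
Attach to the label $(z,j)$ the true value $zy_j$ and the law on $\{z,(1+\tau)z\}$ that gives mass $j/(r+1)$ to the upper point. This law has mean $zy_j$, and its errors are at most $\tau z$. Let $\Lambda$ be the finite signed measure $\pi_jH(z)\,\mathrm dz$ on labels.

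For fixed $z$, the probability of any outcome of $r$ independent draws is a polynomial in $j$ of degree at most $r$. The weights $\pi_j$ annihilate all such polynomials. Hence $\Lambda$ has total mass zero and induces the zero measure on $r$-tuples of replicates.

We next find the image of $\Lambda$ under the true value. Let $R=1+\tau(W_1+\dots+W_{r+1})/(r+1)$. For $\psi\in C_c^\infty(0,\infty)$, the integral formula for finite differences and $r+1$ integrations by parts give
$$\begin{aligned}\int H(z)\sum_j\pi_j\psi(zy_j)\,\mathrm dz&=\Big(\frac{-\tau}{2(r+1)}\Big)^{r+1}\,\mathbb E\int I(z)\,\psi^{(r+1)}(zR)\,\mathrm dz\\&=r!\,\Big(\frac{\tau}{2(r+1)}\Big)^{r+1}\,\mathbb E\Big[R^{-r-1}\int G(z)\,\psi(zR)\,\mathrm dz\Big].\end{aligned}$$
So the image has density $\omega G_n$, where
$$\omega=r!\,\Big(\frac\tau{2(r+1)}\Big)^{r+1}\mathbb ER^{-r-1},\qquad G_n(x)=\frac{\mathbb E[R^{-r-2}G(x/R)]}{\mathbb ER^{-r-1}}.$$
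From $R\le2$ and $r!\ge((r+1)/(2e))^{r+1}$ we get $\omega\ge(\tau/22)^{r+1}$. The function $G_n$ is an average of the functions $G(x/y)/y$ with $1\le y\le1+\tau$. It is therefore supported in $[a,2b]$ and converges uniformly to $G$.

*Step 3: the two models.* Let $\Lambda_+$ and $\Lambda_-$ be the positive and negative parts of $\theta\Lambda/(\sqrt k\,\omega)$. Let $\ell_\pm$ be the densities of their images under the true value. These vanish below $a$, and $\ell_+-\ell_-=\theta k^{-1/2}G_n$. Since $\sum_j|\pi_j|=1$, the hypothesis of the lemma gives
$$\ell_+(x)+\ell_-(x)=\frac\theta{\sqrt k\,\omega}\sum_j|\pi_j|\frac{|H(x/y_j)|}{y_j}\le\frac{2^rc_0\theta}{\sqrt k\,\omega}\,f(x)\le f(x).$$

For each sign, define a model for one observation as the sum of two components. In the first, a label is drawn from $(k/n)\Lambda_\pm$. In the second, a true value is drawn from the density $(k/n)(f-\ell_-)$ on $[1/u,\infty)$ and is reported without error. Once $1/u<a$, both models have total mass one. By Step 2 they give the replicates the same law.

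The true value has density $(k/n)f$ in the minus model and $(k/n)f_+$ in the plus model, where $f_+=f+\theta k^{-1/2}G_n$. Note that $f_+/f\to1$ uniformly. Let $Q_n$ and $Q_n'$ be the mechanisms obtained by conditioning on the true value in the minus and the plus model, respectively. On exceptional null sets let them report the true value. They are unbiased and of size $\tau$. If $r<L$, only labels with $z\le b$ occur, which gives the last claim of the lemma.

It remains to compare the plus model with $(F_{n,\theta},Q_n')$. These use the same mechanism, so it suffices to compare the laws of the $n$ true values. By the Hellinger bound for product measures, the squared total variation distance is at most
$$k\int\big(\sqrt{f_+}-\sqrt{f_\theta}\big)^2\le k\int\frac{(f_+-f_\theta)^2}{f_+}\longrightarrow\theta^2\|G/f-\sigma\|^2\le\theta^2\eta^2.\qquad\square$$

*Proof of Theorem 2.* Choose an integer $L\ge\alpha$, with $L>r$ if $r$ is fixed.

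*Part 1.* Apply Lemma 5 with $\eta/(2\theta)$ in place of $\eta$ and with
$$\tau=44\,(1\vee c_0\theta)\,k^{-1/(2r+2)}.$$
We have $\tau\to0$ because $r=o(\log k)$, and $b\tau\le\delta_n$ for large $n$. This gives the bound on the total variation distance. The statement on estimators follows because no number is at distance less than $\theta/(2\sqrt k)$ from both $\gamma$ and $\gamma_n$.

*Part 2.* We first show that, under $F_{n,\theta}$,
$$\sqrt k(\tilde\gamma_n-\gamma)\xrightarrow dN(\theta,\gamma^2).\tag{18}$$
Let $\chi_i+\log(n/k)$ be independent standard exponential variables. We may write $\log(X_i/u)=\gamma_n\chi_i$ if $\chi_i\ge0$, and $\log(X_i/u)=\gamma\chi_i$ otherwise. Then
$$\tilde\gamma_n=\frac{\gamma_n}k\sum_{i=0}^{k-1}(\chi_{n-i,n}-\chi_{n-k,n})+O\big(k^{-1/2}|\chi_{n-k,n}|\big).$$
Here $\chi_{n-k,n}=o_{\mathbb P}(1)$, and the sum is distributed as a sum of $k$ independent standard exponential variables. This proves (18).

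Pass to a subsequence on which $k^{1/(2r+2)}\delta_n\ge\ell>0$, and use error-free mechanisms for all other $n$. Take the constants of Lemma 5 for $\eta=1/(3\gamma)$. Apply the lemma with $\tau=(\ell/b)k^{-1/(2r+2)}$ and with $\theta\in(0,\gamma]$ so small that $c_0\theta\le(\ell/(44b))^{r+1}$.

Suppose that $\sqrt k(\check\gamma_n-\tilde\gamma_n)\xrightarrow{\mathbb P}0$ under both $(F_0,Q_n)$ and $(F_0,Q_n')$. The likelihood ratio of $(F_{n,\theta},Q_n')$ with respect to $(F_0,Q_n')$, for the true values and replicates together, has second moment
$$\Big(1+\frac kn\|f_\theta/f-1\|^2\Big)^n=O(1).$$
By the Cauchy–Schwarz inequality, the convergence also holds under $(F_{n,\theta},Q_n')$. Hence $\sqrt k(\check\gamma_n-\gamma)$ has limit law $N(0,\gamma^2)$ under $(F_0,Q_n)$ and, by (18), limit law $N(\theta,\gamma^2)$ under $(F_{n,\theta},Q_n')$. With $\Phi$ the standard normal distribution function, the two probabilities of the event $\{\sqrt k(\check\gamma_n-\gamma)>\theta/2\}$ differ in the limit by
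$$2\Phi\Big(\frac\theta{2\gamma}\Big)-1\ge\frac\theta\gamma\,\Phi'(1/2)>\frac\theta{3\gamma}=\eta\theta.$$
This contradicts Lemma 5. $\square$

## B. Proofs of Section 3

*Proof of Corollary 1.* Let $\mathcal F_n=\sigma(Y_i,V_i:i\le n)$. Given $\mathcal F_n$, the $\hat X^{[p]}_{ij}$ are independent, and
$$\mathbb E\big[\hat X_{ij}^{[p]}\mid\mathcal F_n\big]=\sum_{l=0}^{m-1}\int_{l/m}^{(l+1)/m}|Y_i(t)|^p\,\mathrm dt=X_i^p.$$
The number $(\hat X_{ij}^{[p]})^{1/p}$ is the $L^p$-norm of the step function equal to $Y_i((l+T_{ij})/m)$ on $[l/m,(l+1)/m)$. This step function is uniformly within $V_i\phi(1/m)$ of $Y_i$, so
$$\big|(\hat X_{ij}^{[p]})^{1/p}-X_i\big|\le E_n(X_i\vee u).$$
By the mean value theorem,
$$\big|\hat X_{ij}^{[p]}-X_i^p\big|\le pE_n(1+E_n)^{p-1}\,(X_i^p\vee u^p).$$
The array is thus a replicated approximation of the $X_i^p$, with $B_n=0$ and $D_n=pE_n(1+E_n)^{p-1}$. Condition (4) holds by assumption.

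The tail quantile function of $X^p$ is $U_X^p$, so $X^p\in2RV_{p\gamma,\rho}$ with auxiliary function $pA$. The exact-data estimators for the $X_i^p$ are $p\tilde\gamma_n$ and $\tilde x_q^{\,p}$. Applying Theorem 1 to $X^p$ and dividing by $p$ gives the first statement of (5), as well as (7). The normal limits follow from those of $\tilde\gamma_n$ and $\tilde x_q$, as in the proof of Theorem 1. $\square$
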